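# Sharp one-shot bounds for distributed source coding with many encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the message lengths of $m$ separate encoders satisfy the Slepian–Wolf inequalities for the smooth zeroth order Rényi entropy, with smoothing parameters summing to $\delta\le1$. Let each encoder send $\log(m/\lambda)$ further bits. For fixed $\lambda$ and $m\to\infty$, we show that the success probability of the best code, in the worst case over sources, tends to $(1-\delta)e^{-\lambda/2}$. If a helper who sees the whole source sends a fixed number $r$ of bits, the limit is $(1-\delta)\,\mathbb E\min\{1,2^{r-N}\}$, where $N$ is Poisson with mean $\lambda$. This determines the worst-case overhead per encoder up to $o(1)$ bits at every fixed error probability in $(\delta,1)$. The proof also gives a sharp low-density form of the spread lemma for multipartite hypergraphs.

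## 1 Introduction

Warsi [1, Theorems 1 and 2] gave one-shot bounds for distributed source coding with two encoders. His achievability bound differs from his converse in two ways: the smoothing parameter is $\varepsilon/6$ instead of $\varepsilon$, and $\log(6/\varepsilon)$ bits are added. Both losses involve a union bound over the three nonempty sets of encoders. With $m$ encoders there are $2^m-1$ such sets. We ask what it then really costs to turn a point of the converse region into a code. We answer this for large $m$, in the worst case over sources, for two problems.

**Distributed source coding with many encoders.** Let $X=(X_1,\dots,X_m)$ have finite range. Encoder $i$ sees only $X_i$ and sends a message to Charlie, who must output $X$. For positive integers $M_1,\dots,M_m$, write $M_S=\prod_{i\in S}M_i$. The Slepian–Wolf conditions are
$$
H_0^{\delta_S}[X_S|X_{S^c}]\le\log M_S\quad\text{for all nonempty }S\subseteq[m]. \tag{1}
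$$
A code with $M_i$ messages for encoder $i$ and error $\varepsilon$ forces (1) with every $\delta_S=\varepsilon$, as in [1, Theorem 2].

We assume (1) with $\delta:=\sum_S\delta_S\le1$, and allow encoder $i$ to use
$$
Q_i=\lceil M_i/t\rceil\ \text{ messages},\qquad 0<t<1 .
$$
We call $\log(1/t)$ the *overhead*, and write $\lambda=mt$ throughout.

**Theorem 1 (Achievability).** *For every $\eta>0$ there is $\tau>0$ with the following property. For all $m$, all $t\le\tau$ and every source satisfying (1), some code succeeds with probability at least*
$$
(1-\delta)\exp\big(-(1+\eta)\lambda/2\big).
$$
*Moreover, for every $t\in(0,1)$ some code succeeds with probability at least $(1-\delta)\exp\big(-\frac\lambda2(1+e^{2\lambda}\sqrt t)^2\big)$.*

**Theorem 2 (Converse).** *Let $m\ge2$, $t$, $(\delta_S)$ and $\eta>0$ be given. There are integers $M_i$ and a source satisfying (1) for which every code succeeds with probability at most*
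$$
(1-\delta)\exp\Big(-\frac{(m-1)t}{2(1+t)}\Big)+\eta .
$$

**Distributed source coding with a helper.** Now a further party sees all of $X$ and sends $r$ bits to Charlie. Equivalently, Charlie may output a list of $2^r$ candidates. Put
$$
\Psi_r(\lambda)=\mathbb E\min\{1,2^{r-N}\},\qquad N\sim\mathrm{Poisson}(\lambda).
$$
In particular, $\Psi_0(\lambda)=e^{-\lambda/2}$.

**Theorem 3 (Achievability).** *For every integer $r\ge0$ and every $\eta>0$ there is $\tau>0$ with the following property. For all $m$, all $t\le\tau$ and every source satisfying (1), some code with an $r$-bit helper succeeds with probability at least $(1-\delta)\Psi_r(\lambda)-\eta$.*

**Theorem 4 (Converse).** *Let $m\ge2$, $t$, $r$, $(\delta_S)$ and $\eta>0$ be given. There are integers $M_i$ and a source satisfying (1) for which every code with an $r$-bit helper succeeds with probability at most*
$$
(1-\delta)\,\mathbb E\min\{1,2^{r-N'}\}+\eta,\qquad N'\sim\mathrm{Bin}\Big(m-1,\frac t{1+t}\Big).
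$$

**Corollary 5.** *Fix $r$ and $0\le\delta<\varepsilon<1$, and let $\lambda^*$ solve $(1-\delta)\Psi_r(\lambda^*)=1-\varepsilon$. As $m\to\infty$, the least overhead that guarantees error at most $\varepsilon$ for all sources and all $M_i$ satisfying (1) is $\log(m/\lambda^*)+o(1)$. Without a helper it is*
$$
\log m-\log\Big(2\ln\frac{1-\delta}{1-\varepsilon}\Big)+o(1).
$$

**Related work:** The asymptotic problem was solved by Slepian and Wolf [2], and Cover [3] gave the random binning proof for any number of encoders. Chen, Effros and Kostina [4] obtained third-order rates for memoryless sources with a fixed number of encoders. Bauwens and Zimand [5] let the number of encoders grow. They obtained an overhead logarithmic in $m$, in the harder setting of universal polynomial-time compression. Fawzi and Fermé [6] studied algorithms for a graph problem that is equivalent to ours for two encoders and a source uniform on its support.

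The best general one-shot techniques we know are those of [4, 7, 8, 9]. They rest on the expected number of competing words, which does not determine the answer here. Sections 4.3 and 5.3 compare the resulting bounds.

## 2 The first-moment paradigm

Suppose that $X$ is uniform on its support, that (1) holds without smoothing, and that the encoders bin at random. Let $\mathcal L$ be the list of source words consistent with all the messages. The union bound gives
$$
\mathbb E|\mathcal L|\le(1+t)^m\le e^\lambda. \tag{2}
$$
By Jensen's inequality, the success probability $\mathbb E[1/|\mathcal L|]$ is at least $e^{-\lambda}$.

For the product source on $\prod_i[M_i]$, with $M_i$ large and $t$ small, (2) is essentially an equality. However, each encoder then doubles the list with probability about $t$. So $|\mathcal L|$ behaves like $2^N$, and the success probability is about $e^{-\lambda/2}$. Our achievability theorems say that, as $t\to0$, no source is worse than this one.

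This cannot be shown one source word at a time. Take a word $x$ and, for each nonempty $S$, add $\prod_{i\in S}(M_i-1)$ words that differ from $x$ exactly on $S$, each using fresh symbols. Then (1) holds, but these words collide with $x$ independently. For large $\lambda$ the list of $x$ is concentrated near $e^\lambda$. We must show that such words are atypical, and we do so by applying (1) to sets $S$ much larger than those that cause errors.

## 3 Notation and definitions

We write $[m]=\{1,\dots,m\}$ and $a^+=\max\{a,0\}$. The function $\log$ and all entropies are to base 2. The alphabet of $X_i$ is $\mathcal X_i$.

**Definition 1.** An *$S$-slice* of $\mathcal A\subseteq\prod_i\mathcal X_i$ is the set of points of $\mathcal A$ with prescribed values outside $S$. The entropy $H_0^{\delta}[X_S|X_{S^c}]$ is the minimum, over sets $\mathcal A$ with $\Pr\{X\in\mathcal A\}\ge1-\delta$, of the logarithm of the size of the largest $S$-slice.

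This is the definition of [1, 10], with $\mathcal A$ the support of the smoothed distribution.

**Definition 2.** A set $\mathcal A$ is *thin* if, for every $S$, each $S$-slice has at most $M_S$ points.

These are the sets with small slices of [5]. Subsets of thin sets are thin.

All our achievability bounds use the following code, with $r=0$ when there is no helper.

**Random code generation:** Choose independent uniformly random functions $e_i:\mathcal X_i\to[Q_i]$. As in [1, Lemma 1], intersect the sets witnessing (1) to get a thin set $\mathcal A^*$ of probability at least $1-\delta$.

**Encoding and decoding:** Encoder $i$ sends $e_i(X_i)$. Charlie lists the $2^r$ most probable points of $\mathcal A^*$ consistent with the messages. The helper sends the position of $X$ in this list, if it is there.

**Probability of success:** For a nonempty thin set $\mathcal A$, let $\mathcal L$ be the set of points of $\mathcal A$ with the same messages as a uniformly random point of $\mathcal A$.

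**Lemma 1.** *Let $c\ge0$. If $\mathbb E\min\{1,2^r/|\mathcal L|\}\ge c$ for every nonempty thin set, then some code succeeds with probability at least $(1-\delta)c$.*

*Proof.* The sets $\mathcal A_u=\{x\in\mathcal A^*:p_X(x)>u\}$ are thin. The success probability is at least
$$
\int_0^1\sum_b\min\{2^r,|\mathcal A_u\cap b|\}\,du,
$$
where $b$ runs over the preimages of message tuples. Its expectation is at least $c\int_0^1|\mathcal A_u|\,du=c\Pr\{X\in\mathcal A^*\}$. ∎

We also need higher moments. Let $\beta_k(u)=\sum_\pi u^{|\pi|-1}$, where $\pi$ runs over the partitions of $\{0,\dots,k\}$ and $|\pi|$ is the number of blocks. Put $b_k=\beta_k(1)$. Then $\beta_1(u)=1+u$, $\beta_2(u)=1+3u+u^2\le e^{3u}$, and
$$
\beta_k(u)\le1+b_ku\quad(u\le1),\qquad \beta_k(u)\le u^k(1+b_k/u)\quad(u\ge1). \tag{3}
$$

**Lemma 2.** *Let $\mathcal A$ be thin, $x\in\mathcal A$ and $S\subseteq[m]$. For $j\notin S$, let $B_j\subseteq\mathcal X_j$ contain $x_j$, and contain each other symbol with probability $p_j$, all independently. Let $L$ count the points $x'\in\mathcal A$ with $x'_j\in B_j$ for all $j\notin S$. Then*
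$$
\mathbb EL^k\le M_S^k\prod_{j\notin S}\beta_k(M_jp_j).
$$

*Proof.* The variable $L^k$ counts tuples $(x^1,\dots,x^k)$. Put $x^0=x$. For $j\notin S$, let the partition $\pi_j$ record which of $x^0_j,\dots,x^k_j$ are equal. The tuple is counted with probability $\prod_jp_j^{|\pi_j|-1}$.

Fix the partitions and choose $x^1,\dots,x^k$ in turn. Let $S_a$ be the set of $j\notin S$ for which $a$ is the least element of its block of $\pi_j$. The earlier points determine $x^a$ outside $S\cup S_a$, so there are at most $M_SM_{S_a}$ choices for it. Hence at most $M_S^k\prod_jM_j^{|\pi_j|-1}$ tuples have these partitions. Summing over the partitions gives the bound. ∎

## 4 Distributed source coding with many encoders

### 4.1 Proof of Theorem 1

Fix a nonempty thin set $\mathcal A$. Let $\Pi_i\subseteq\mathcal X_i$ contain each symbol with probability $p_i=t/M_i$, all independently. Define
$$
Z=\Big|\mathcal A\cap\prod_i\Pi_i\Big|,\qquad f=\mathbf 1\{Z>0\},\qquad P=\mathbb Ef,\qquad\rho(t)=\frac P{\mathbb EZ}.
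$$
Conditioning on $x\in\prod_i\Pi_i$ turns the $\Pi_j$ into the sets $B_j$ of Lemma 2. Hence $\rho(t)=\mathbb E[1/L]$, with $S=\emptyset$ and $x$ uniform on $\mathcal A$. It follows that $e^{-\lambda}\le\rho(t)\le1$. Since $1/Q_i\le p_i$, we also have $\mathbb E[1/|\mathcal L|]\ge\rho(t)$. By Lemma 1 it suffices to bound $\rho$ from below.

Let $\mathsf E_S$ denote averaging over $(\Pi_i)_{i\in S}$. These operators are commuting orthogonal projections. Write $\langle g\rangle=\mathbb E[fg]/P$. The same conditioning and Lemma 2 give
$$
\mathbb E\big[Z(\mathsf E_SZ)^k\big]\le t^{k|S|}\beta_k(t)^m\,\mathbb EZ .
$$
Since $f\le Z$ and $\mathbb EZ\le e^\lambda P$, we obtain
$$
\langle\mathsf E_Sf\rangle\le e^{2\lambda}t^{|S|},\qquad\langle(\mathsf E_Sf)^2\rangle\le e^{4\lambda}t^{2|S|}. \tag{4}
$$
Finally, put
$$
q_i=\mathsf E_if,\qquad\Sigma_k=\sum_i\langle q_i^k\rangle=\frac1P\sum_i\mathbb Eq_i^{k+1}.
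$$

**Lemma 3.** $-t\,\frac d{dt}\ln\rho\le\frac12(\Sigma_1+\Sigma_2)$.

*Proof.* Given $(\Pi_j)_{j\ne i}$, let $n_i$ be the number of symbols whose presence in $\Pi_i$ would make $Z$ positive. Then $q_i=1-(1-p_i)^{n_i}$ and $P=\mathbb Eq_i$. Therefore
$$
p_i\frac{\partial P}{\partial p_i}
=\mathbb E\Big[(1-q_i)\frac{n_ip_i}{1-p_i}\Big]
\overset a\ge\mathbb E\Big[(1-q_i)\ln\frac1{1-q_i}\Big]
\overset b\ge\mathbb E\Big[q_i-\frac{q_i^2+q_i^3}2\Big].
$$
Here $a$ uses $\frac p{1-p}\ge\ln\frac1{1-p}$, and $b$ uses $(1-q)\ln\frac1{1-q}=q-\sum_{k\ge2}\frac{q^k}{k(k-1)}$. Since $\mathbb EZ$ is proportional to $t^m$,
$$
t\frac d{dt}\ln\rho=\sum_i\Big(\frac{p_i}P\frac{\partial P}{\partial p_i}-1\Big),
$$
and the lemma follows. ∎

The next lemma is a walk-counting argument in the spirit of the Blakley–Roy inequality [11].

**Lemma 4.** $\Sigma_1\le\lambda+2\sqrt{\lambda\Sigma_2}$.

*Proof.* Let $\zeta>0$ and $\phi\ge f$. A bar denotes the conditional mean given $(\Pi_j)_{j\ne i}$ and $f=1$, so that $\mathsf E_i\phi\ge q_i\bar\phi$. On the event $f=1$, concavity gives
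$$
\ln(\phi+\zeta\mathsf E_i\phi)\ge\ln(1+\zeta q_i)+\frac{\ln\phi+\zeta q_i\,\overline{\ln\phi}}{1+\zeta q_i}.
$$
Since $q_i$ does not depend on $\Pi_i$, the last term has $\langle\cdot\rangle$-mean $\langle\ln\phi\rangle$. Start from $\phi=f$ and apply the operators $1+\zeta\mathsf E_i$ in turn. Jensen's inequality and (4) give
$$
\sum_i\langle\ln(1+\zeta q_i)\rangle\le\Big\langle\ln\sum_S\zeta^{|S|}\mathsf E_Sf\Big\rangle\le2\lambda+\zeta\lambda .
$$
Using $\ln(1+y)\ge y-y^2/2$, we get $\Sigma_1\le\lambda+2\lambda/\zeta+\zeta\Sigma_2/2$. Now take $\zeta=2\sqrt{\lambda/\Sigma_2}$. ∎

**Lemma 5.** *(a) We always have $\Sigma_2\le e^{4\lambda}t\lambda$. (b) For each $\xi\in(0,\frac14]$ there is $\tau>0$, depending only on $\xi$, such that $\Sigma_2\le16\xi\lambda$ whenever $t\le\tau$.*

*Proof.* Part (a) is (4) for singletons. It implies (b) when $\lambda\le8/\xi$, so assume $\lambda>8/\xi$.

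*Pruning.* Write $\omega$ for a value of $(\Pi_1,\dots,\Pi_m)$. For an indicator $v\le f$, let
$$
D(\omega)=\{i:\mathsf E_iv(\omega)>\xi\},\qquad\Phi(v)=\sum_i\mathbb E(\mathsf E_iv-\xi)^+ .
$$
Start with $v=f$. While some $\omega$ has $v(\omega)=1$ and $|D(\omega)|<\xi\lambda$, set $v(\omega)=0$ and update $D$. Such a step lowers $\Phi$ by at most $\xi\lambda\Pr\{\omega\}$. So the final $v$ satisfies $\Phi(f)\le\xi\lambda P+m\,\mathbb Ev$, and $|D|\ge\xi\lambda$ wherever $v=1$.

For $q\in[0,1]$ we have $q^3\le2\xi q^2+2(q-\xi)^+$. Hence
$$
\Sigma_2\le2\xi\Sigma_1+2\xi\lambda+2m\,\mathbb Ev/P. \tag{5}
$$

*Little survives.* We show that $\mathbb Ev/P\le t^2$ for small $t$. Assume $\mathbb Ev>0$. Put $\zeta=3/\xi$, and give the pair $(\omega,S)$ the weight
$$
\mu(\omega,S)=\Pr\{\omega\}\,v(\omega)\,\zeta^{|S|}\,\mathsf E_Sv(\omega).
$$
The terms with $S=\emptyset$ show that the total weight is at least $\mathbb Ev$.

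The event $i\in D$ does not depend on $\Pi_i$. So for $i\notin S$,
$$
\zeta\,\mathbb E\big[v\,\mathbf 1_{i\in D}\,\mathsf E_i\mathsf E_Sv\big]
=\zeta\,\mathbb E\big[\mathbf 1_{i\in D}(\mathsf E_iv)\,\mathsf E_Sv\big]
\ge3\,\mathbb E\big[v\,\mathbf 1_{i\in D}\,\mathsf E_Sv\big].
$$
Multiplying by $\zeta^{|S|}$ and summing gives $\sum\mu\,|D\cap S|\ge3\sum\mu\,|D\setminus S|$. Thus, under the normalized weights, $\Delta=|D\cap S|-|D\setminus S|$ has mean at least half that of $|D|$, and so at least $\xi\lambda/2$.

Let $z=1/(2\zeta t)$, and take $t$ so small that $z\ge2$. Then
$$
\begin{aligned}
z^{\xi\lambda/2}(\mathbb Ev)^2&\overset a\le\Big(\sum\mu\,z^{\Delta/2}\Big)^2\\
&\overset b\le\Big(\sum_S(\zeta t)^{|S|}\,\mathbb E[vz^\Delta]\Big)\Big(\sum_S(\zeta/t)^{|S|}\,\mathbb E[v(\mathsf E_Sv)^2]\Big)\\
&\overset c\le e^{\zeta\lambda}\,\mathbb Ev\cdot e^{(4+\zeta)\lambda}P .
\end{aligned}
$$
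Here $a$ is Jensen's inequality and $b$ is the Cauchy–Schwarz inequality. In $c$, the second factor is bounded by (4). The first factor equals
$$
\mathbb E\big[v\,(z^{-1}+\zeta tz)^{|D|}(1+\zeta t)^{m-|D|}\big],
$$
and $z^{-1}+\zeta tz\le1$.

Consequently $\mathbb Ev/P\le\big(e^{4+2\zeta}(2\zeta t)^{\xi/2}\big)^\lambda$. For $t$ small in terms of $\xi$, this is at most $t^{\xi\lambda/4}\le t^2$.

*Conclusion.* If also $t\le\xi$, then $m\,\mathbb Ev/P\le\xi\lambda$. Lemma 4 gives $\Sigma_1\le2\lambda+\Sigma_2$. Substituting in (5) yields $(1-2\xi)\Sigma_2\le8\xi\lambda$, which proves (b). ∎

Lemmas 3 and 4 give
$$
-\frac d{dt}\ln\rho\le\frac m2\Big(1+\sqrt{\Sigma_2/\lambda}\Big)^2 .
$$
Integrate from $0$, where $\rho\to1$. Part (b) of Lemma 5, with $(1+4\sqrt\xi)^2\le1+\eta$, gives
$$
\rho(t)\ge e^{-(1+\eta)\lambda/2}\qquad(t\le\tau). \tag{6}
$$
Part (a) gives the explicit bound, because $e^{2mt}\sqrt t$ increases with $t$. This proves Theorem 1. ∎

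### 4.2 Proof of Theorems 2 and 4

Theorem 2 follows from Theorem 4 with $r=0$, since $\mathbb E2^{-N'}=\big(1-\frac t{2(1+t)}\big)^{m-1}$. We prove Theorem 4.

Take a large integer $\Gamma$, put $M=2^m\Gamma$, and take $n$ much larger than $M^2$. Set
$$
M_1=\dots=M_{m-1}=M,\qquad M_m=2^m\binom nM^{m-1}\ge M.
$$

**The source.** We mix the following components, and attach the name of the component to every coordinate.

* The *main component* has weight $1-\delta$. Here $X_m=(B_1,\dots,B_{m-1})$ consists of independent uniform $M$-subsets of $[n]$. Given these, the $X_i$ with $i<m$ are independent, and $X_i$ is uniform on $B_i$. This is a many-encoder version of Orlitsky's league problem [12].
* For each nonempty $T$, *component $T$* has weight $\delta_T$. Here $X_i=(C,V_i)$ for $i\in T$, where $C\in[\Gamma]$ and the $V_i\in[M_i]$ are independent and uniform. The other coordinates are constant.

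To check (1) for $S$, discard component $S$. In the main component, an $S$-slice has at most $M_S$ points, and at most $2^{-m}M_S$ points if $m\in S$. In component $T$ it has at most $M_{S\cap T}$ points if $T\not\subseteq S$, and at most $\Gamma M_T\le2^{-m}M_S$ points if $T\subsetneq S$.

If $S\ne[m]$, every $S$-slice lies in one component. If $S=[m]$, we add fewer than $2^m$ terms, each at most $2^{-m}M_S$. So (1) holds.

**Probability of success.** Fix a code. On component $T$, the source is uniform on $\Gamma M_T$ points, and Charlie receives one of at most $2^r(2/t)^mM_T$ inputs. He therefore succeeds with probability at most $2^r(2/t)^m/\Gamma$.

On the main component, reveal $X_m$ to Charlie. Let $G_i$ count the elements of $B_i\setminus\{X_i\}$ that have the same message as $X_i$. The $G_i$ are independent. Given $X_m$ and the encoders' messages, $X$ is uniform on $\prod_{i<m}(1+G_i)$ points. So the success probability is at most
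$$
\mathbb E\min\big\{1,\,2^{\,r-|\{i:G_i\ge1\}|}\big\}.
$$
Let the $Q_i$ bins of encoder $i$ occupy fractions $\sigma_b$ of $[n]$. Comparing sampling with and without replacement gives
$$
\Pr\{G_i\ge1\}+\frac{M^2}n\ge\sum_b\sigma_b\big(1-(1-\sigma_b)^{M-1}\big)
\overset a\ge\sum_b\frac{(M-1)\sigma_b^2}{1+(M-1)\sigma_b}
\overset b\ge\frac{M-1}{Q_i+M-1}.
$$
Here $a$ uses $(1-\sigma)^c\le1/(1+c\sigma)$, and $b$ uses convexity. The last expression tends to $t/(1+t)$ as $\Gamma\to\infty$. Choosing $\Gamma$ and then $n$ large proves the theorem. ∎

### 4.3 Relation to previous works

Take $\delta=0$ and $m\to\infty$. The table gives the value of $\lambda$ up to which each argument guarantees error $\varepsilon$. The overhead is $\log(m/\lambda)$.

| Argument | Error bound | $\lambda$ |
|---|---|---|
| Union bound, as in [1, 3] | $e^\lambda-1$ | $\ln(1+\varepsilon)$ |
| Union bound with ties split, as in [7] | $(e^\lambda-1)/2$ | $\ln(1+2\varepsilon)$ |
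| Jensen-type bound, as in [8, 9] | $1-e^{-\lambda}$ | $\ln\frac1{1-\varepsilon}$ |
| Theorems 1 and 2 | $1-e^{-\lambda/2}$ | $2\ln\frac1{1-\varepsilon}$ |

The gain over the third row is one bit per encoder at every $\varepsilon$. The gain over the second row is one bit per encoder at $\varepsilon=1/2$, and vanishes as $\varepsilon\to0$.

Inequality (6) also bears on the spread lemma [13, 14]. Let $\kappa$ be a positive integer. Let $\nu$ be a distribution on $\prod_i\mathcal X_i$ whose marginal on each set $T$ has all atoms at most $\kappa^{-|T|}$. Keep each symbol independently with probability $t/\kappa$. Then, for all $m$ and all $t\le\tau(\eta)$,
$$
\Pr\{\text{all symbols of some point of }\operatorname{Supp}\nu\text{ are kept}\}\ge\big(te^{-(1+\eta)t/2}\big)^m. \tag{7}
$$

To see this, replace every symbol by $n$ copies and put $M_i=\kappa n$. Include each copy of a point $x$ in $\mathcal A$ independently with probability $(1-\xi)\kappa^m\nu(x)$. Every $S$-slice has expected size at most $(1-\xi)M_S$, and the number of slices is polynomial in $n$. By the Chernoff bound, for large $n$ some outcome is thin and has at least $(1-2\xi)M_{[m]}$ points. For this set, $\mathbb EZ\ge(1-2\xi)t^m$. A symbol has a copy in $\Pi_i$ with probability at most $t/\kappa$. Now apply (6) and let $\xi\to0$.

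The usual spread lemma concerns $t$ of order $\log m$. For small $t$, the second moment method gives $(t/(1+t))^m=(te^{-t+O(t^2)})^m$. The constant $1/2$ in (7) is optimal, since the uniform distribution on $[\kappa]^m$ gives $(1-e^{-t})^m$ as $\kappa\to\infty$.

## 5 Distributed source coding with a helper

### 5.1 Proof of Theorem 3

Let $X$ be uniform on a nonempty thin set $\mathcal A$. We bin the coordinates one at a time. For $J\subseteq[m]$, let
$$
\mathcal L_J=\{x\in\mathcal A:\ e_j(x_j)=e_j(X_j)\text{ for }j\in J,\ \ x_j=X_j\text{ for }j\notin J\}.
$$
For $i\notin J$, define $\mathcal L_{J,i}$ in the same way but with no condition on coordinate $i$. Let $\mathcal C_i$ be the set of $i$-th coordinates of points of $\mathcal L_{J,i}$, and put $c_i=|\mathcal C_i|/M_i$.

Let $V_i$ consist of the functions and messages of the encoders in $J$, together with $(X_j)_{j\notin J\cup\{i\}}$. Given $V_i$, the point $X$ is uniform on $\mathcal L_{J,i}$.

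#### Part I: Some encoder has few candidates

Lemma 2 gives only $\mathbb Ec_i\le e^\lambda$. The next lemma shows that, for a suitable $i$, the number of candidates rarely exceeds $M_i$ by more than a small fraction.

**Lemma 6.** *For all $\eta,\Lambda>0$ there is $n$ with the following property. If $\lambda\le\Lambda$ and $|J|\le m-n$, then some $i\notin J$ satisfies $\mathbb E(c_i-1)^+\le\eta$.*

*Proof.* Put $\xi=\eta/2$, $\gamma=\log(1+\xi/2)$ and $l_i=|\mathcal L_{J,i}|/M_i\ge c_i$. Fix an order on $\mathcal A$. Let $F_i$ be the event that $c_i\ge1+\xi$ and that $X$ is the first point of $\mathcal L_{J,i}$ with $i$-th coordinate $X_i$. Given $V_i$ and $F_i$, the symbol $X_i$ is uniform on $\mathcal C_i$. Moreover,
$$
\theta_i:=\Pr\{F_i\}=\mathbb E\big[\mathbf 1\{c_i\ge1+\xi\}\,c_i/l_i\big].
$$
Lemma 2 gives $\mathbb El_i^2\le e^{3\Lambda}$. By the Cauchy–Schwarz inequality,
$$
\mathbb E(c_i-1)^+\le\xi+\sqrt{\theta_i\,\mathbb E[c_il_i]}\le\xi+\sqrt{\theta_ie^{3\Lambda}}.
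$$
So it suffices to show, for any given positive integer $k$, that some $\theta_i\le5/(k\gamma)$ once $n$ is large in terms of $k,\xi,\Lambda$.

*Step 1: Reduction to bounded entropies.* Choose an integer $K\ge b_k$ with $\frac1{1+\xi}+\frac1K\le2^{-\gamma}$. Fix a set $R$ of $n$ indices outside $J$.

For $i\in R$ put $\tilde X_i=(X_i,U_i)$, with the $U_i$ independent and uniform on $[K]$. For other $i$ put $\tilde X_i=X_i$. The support $\tilde{\mathcal A}$ of $\tilde X$ is thin when $M_i$ is replaced by $KM_i$ for $i\in R$.

For $i\in R$, take independent uniformly random functions
$$
g_i:\mathcal X_i\times[K]\to[M_i],\qquad h_i:\mathcal X_i\times[K]\to[K^2],
$$
and put $Y_i=h_i(\tilde X_i)$. For $S\subseteq R$, let $\Xi_S$ consist of:

* the functions $e_j$ for $j\in J$, and $g_j,h_j$ for $j\in R$;
* the messages $e_j(X_j)$ for $j\in J$;
* the values $g_j(\tilde X_j)$ for $j\in S$;
* the symbols $\tilde X_j$ for $j\notin J\cup S$.

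If $S'\subseteq S$, then $\Xi_{S'}$ determines both $\Xi_S$ and $Y_{S\setminus S'}$.

*Step 2: A scale with little dependence.* We use the telescoping argument behind the pinning lemma [15, 16]. Let $\alpha_s\in[0,2\log K]$ be the average of $H[Y_i|\Xi_S]$ over $s$-subsets $S\subseteq R$ and $i\in S$. Put $\bar\alpha_s=(\alpha_1+\dots+\alpha_s)/s$. For $S=\{i_1,\dots,i_s\}$, the chain rule gives
$$
H[Y_S|\Xi_S]\ge\sum_{a=1}^sH\big[Y_{i_a}\big|\Xi_{\{i_1,\dots,i_a\}}\big].
$$
So the average of $H[Y_S|\Xi_S]$ over $s$-subsets is at least $s\bar\alpha_s$.

Let $s_0=\max\{2,\lceil b_k\Lambda\rceil\}$. We have
$$
\sum_{s=s_0}^n\frac{\alpha_s-\bar\alpha_s}{s-1}=\sum_{s=s_0}^n(\bar\alpha_s-\bar\alpha_{s-1})\le2\log K.
$$
The harmonic series diverges, so for large $n$ some $s\in[s_0,n]$ has $\alpha_s-\bar\alpha_s\le1/k$. Hence we may fix an $s$-subset $S$ with
$$
H[Y_S|\Xi_S]\ge\sum_{i\in S}H[Y_i|\Xi_S]-\frac sk. \tag{8}
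$$

*Step 3: Erasing on $F_i$ hides much entropy.* Let $W_i=*$ on $F_i$, and $W_i=Y_i$ otherwise. Condition on $F_i$ and on a value of $V_i$. Then $\tilde X_i$ is uniform on at least $(1+\xi)KM_i$ symbols and is independent of $(g_i,h_i)$.

The expected collision probability of the pair $(g_i(\tilde X_i),Y_i)$ is therefore at most
$$
\frac1{(1+\xi)KM_i}+\frac1{K^2M_i}\le\frac{2^{-\gamma}}{KM_i}.
$$
So this pair has entropy at least $\log(KM_i)+\gamma$ given $(g_i,h_i)$. Its first entry accounts for at most $\log M_i$. The remaining data in $\Xi_{\{i\}}$, namely $(U_j,g_j,h_j)_{j\in R\setminus\{i\}}$, are independent of all this. Hence, for $i\in S$,
$$
H[Y_i|W_i,\Xi_S]\ge H[Y_i|W_i,\Xi_{\{i\}}]\ge\theta_i(\log K+\gamma). \tag{9}
$$

The events $F_i$ may be strongly dependent, so we resample the erasures. For $i\in S$, draw $W_i'\in\{*,Y_i\}$ from the conditional law of $W_i$ given $(Y_i,\Xi_S)$, using fresh independent randomness. Then
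$$
I[Y_S;W'_S|\Xi_S]\le\sum_{i\in S}I[Y_i;W_i|\Xi_S].
$$
Together with (8) and (9), this gives
$$
H[Y_S|W'_S,\Xi_S]\ge(\log K+\gamma)\sum_{i\in S}\theta_i-\frac sk. \tag{10}
$$

*Step 4: Thinness limits the hidden entropy.* For $T\subseteq S$, let $L_T$ count the points of $\tilde{\mathcal A}$ consistent with $\Xi_S$ and $Y_{S\setminus T}$. Apply Lemma 2 to $\tilde{\mathcal A}$, with no free coordinates. The argument of $\beta_k$ is at most $t$ on $J$, equals $K$ on $T$, equals $1/K$ on $S\setminus T$, and is $0$ elsewhere. By (3),
$$
\mathbb E\big(L_T/K^{|T|}\big)^k\le e^{b_k\Lambda}2^s\le(2e)^s.
$$
Let $T'=\{i\in S:W'_i=*\}$, so that $\mathbb E|T'|=\sum_{i\in S}\theta_i$. Given $(W'_S,\Xi_S)$, the point $\tilde X$ lies in a known set of size $L_{T'}$. Therefore
$$
\begin{aligned}
H[Y_S|W'_S,\Xi_S]\le\mathbb E\log L_{T'}
&\le\mathbb E|T'|\log K+\frac1k\log\sum_{T\subseteq S}\mathbb E\big(L_T/K^{|T|}\big)^k\\
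&\le\log K\sum_{i\in S}\theta_i+\frac{4s}k .
\end{aligned}
$$
Comparing with (10) gives $\gamma\sum_{i\in S}\theta_i\le5s/k$, as required. ∎

#### Part II: Binning one more coordinate

Call $\psi:(0,\infty)\to[0,1]$ *admissible* if $\psi$ is nonincreasing and $a\psi(a)$ is concave. The operator
$$
(\mathsf T\psi)(a)=(1-t)\psi(a)+t\psi(2a)
$$
preserves admissibility.

**Lemma 7.** *For admissible $\psi$ and $i\notin J$,*
$$
\mathbb E\,\psi(|\mathcal L_{J\cup\{i\}}|)\ge\mathbb E\,(\mathsf T\psi)(|\mathcal L_J|)-t\,\mathbb E(c_i-1)^+-t^2 .
$$

*Proof.* Condition on $V_i$. For $y\in\mathcal C_i$, let $a_y$ count the points of $\mathcal L_{J,i}$ with $i$-th coordinate $y$. Thus $|\mathcal L_J|=a_{X_i}$. If $b\subseteq\mathcal C_i$ is a nonempty bin of $e_i$ and $a=\sum_{y\in b}a_y$, concavity gives
$$
a\,\psi(a)\ge\sum_{y\in b}a_y\,\psi(|b|\,a_y).
$$
Summing over the bins yields
$$
\mathbb E\,\psi(|\mathcal L_{J\cup\{i\}}|)\ge\mathbb E\,\psi\big((1+G)|\mathcal L_J|\big),
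$$
where $G\sim\mathrm{Bin}(|\mathcal C_i|-1,1/Q_i)$ given $(V_i,X)$.

Write $G=G_1+G_2$, where $G_1$ counts the successes among the first $M_i$ trials, or among all trials if there are fewer. Conditionally on $(V_i,X)$,
$$
\Pr\{G_1\ge1\}\le t,\qquad\Pr\{G_1\ge2\}\le t^2,\qquad\Pr\{G_2\ge1\}\le t(c_i-1)^+ .
$$
The lemma follows because $\psi$ is nonincreasing and takes values in $[0,1]$. ∎

We now prove Theorem 3. Choose $\Lambda>0$ with $\Psi_r(\Lambda)\le\eta$. The claim is trivial for $\lambda>\Lambda$, so assume $\lambda\le\Lambda$. Take $n$ from Lemma 6, with $\eta/(2\Lambda)$ in place of $\eta$.

Starting from $J=\emptyset$, repeatedly add the index supplied by Lemma 6. When fewer than $n$ indices remain, add them in any order and use $\mathbb Ec_i\le e^\Lambda$. This order does not depend on the random code.

Apply Lemma 7 along this chain, from the last step backwards, starting with $\psi(a)=\min\{1,2^r/a\}$. Since $|\mathcal L_\emptyset|=1$,
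$$
\mathbb E\,\psi(|\mathcal L_{[m]}|)\ge(\mathsf T^m\psi)(1)-\frac\eta2-nte^\Lambda-\Lambda t .
$$
Here $(\mathsf T^m\psi)(1)=\mathbb E\,\psi(2^B)$ with $B\sim\mathrm{Bin}(m,t)$. This binomial law is within total variation distance $mt^2\le\Lambda t$ of $\mathrm{Poisson}(\lambda)$. So the right side is at least $\Psi_r(\lambda)-\eta$ once $t$ is small in terms of $r$ and $\eta$. Lemma 1 completes the proof. ∎

### 5.2 Proof of Corollary 5

Fix $\lambda$ and put $t=\lambda/m$. By Theorems 3 and 4 and the Poisson limit theorem, the worst-case success probability tends to $(1-\delta)\Psi_r(\lambda)$. For each $m$, this probability is nonincreasing in $t$. Since $\Psi_r$ decreases continuously and strictly from $1$ to $0$, the critical value of $mt$ tends to $\lambda^*$. ∎

### 5.3 Relation to previous works

With a helper, the gain over first-moment arguments persists at small error probabilities. Fix $\varepsilon\in(0,1)$ and $\delta=0$. Inequality (2) alone permits only $\lambda=r\ln2+O(1)$, because it does not exclude a list of constant size near $e^\lambda$.

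On the other hand, for every $j\ge0$,
$$
\Pr\{N\le r\}\le\Psi_r(\lambda)\le\Pr\{N\le r+j\}+2^{-j}.
$$
Hence $\lambda^*=r+O(\sqrt r)$. As $m\to\infty$ and then $r\to\infty$, the saving tends to $\log(1/\ln2)\approx0.53$ bits per encoder, for every fixed $\varepsilon$.

## 6 Conclusion

For many encoders with equal overhead, we have found the worst-case cost of turning the one-shot Slepian–Wolf inequalities into a code. The union bound in the simultaneous smoothing step of [1] cannot be improved, since the parameters $\delta_S$ really do add. The union bound in the binning step can be improved, and the product source gives the correct limit.

The sources in our converse depend on the parameters and have large alphabets. The thresholds $\tau$ given by our proofs are very small. We do not know whether the product source remains the worst case for random binning when the overhead is bounded.

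## References

[1] N. A. Warsi, "Simple one-shot bounds for various source coding problems using smooth Rényi quantities," arXiv:1511.08538.

[2] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 1973.

[3] T. M. Cover, "A proof of the data compression theorem of Slepian and Wolf for ergodic sources," *IEEE Trans. Inf. Theory*, 1975.

[4] S. Chen, M. Effros and V. Kostina, "Lossless source coding in the point-to-point, multiple access, and random access scenarios," arXiv:1902.03366.

[5] B. Bauwens and M. Zimand, "Universal almost optimal compression and Slepian-Wolf coding in probabilistic polynomial time," arXiv:1911.04268.

[6] O. Fawzi and P. Fermé, "Broadcast channel coding: algorithmic aspects and non-signaling assistance," arXiv:2310.05515.

[7] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2010.

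[8] M. H. Yassaee, M. R. Aref and A. Gohari, "A technique for deriving one-shot achievability results in network information theory," *Proc. ISIT*, 2013.

[9] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," arXiv:1812.03616.

[10] R. Renner and S. Wolf, "Simple and tight bounds for information reconciliation and privacy amplification," *Proc. ASIACRYPT*, 2005.

[11] G. R. Blakley and P. Roy, "A Hölder type inequality for symmetric matrices with nonnegative entries," *Proc. Amer. Math. Soc.*, 1965.

[12] A. Orlitsky, "Worst-case interactive communication I: two messages are almost optimal," *IEEE Trans. Inf. Theory*, 1990.

[13] R. Alweiss, S. Lovett, K. Wu and J. Zhang, "Improved bounds for the sunflower lemma," *Ann. of Math.*, 2021.

[14] K. Frankston, J. Kahn, B. Narayanan and J. Park, "Thresholds versus fractional expectation-thresholds," *Ann. of Math.*, 2021.

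[15] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[16] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *Proc. SODA*, 2012.
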